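\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\T}{^{\top}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Convergence and Failure of Locally Consistent Schemes\\ for Stochastic Control with Partial Observation}
\author{Claude}
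\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Tan and Tang approximate partially observed control problems by schemes in which the signal and the observation are driven by independent random variables. We ask what happens when independence is replaced by the Kushner--Dupuis moment conditions for the pair. The coefficients are bounded and Lipschitz, the rewards are bounded and continuous, and the signal may be correlated with the observation noise. The possible limits fill the interval between the partially and the fully observed values. The limit is correct if the hidden noises of two copies of the signal, driven by one observation, have vanishing covariation. This condition is also necessary once path-dependent rewards with a terminal decision are admitted. Under a Lipschitz condition on the scheme, every limit is the value of a problem with additional observed Brownian motions, and a one-step test decides convergence. The moment conditions alone suffice, for all problems and kernels, exactly when the $k$-dimensional observation increment is asymptotically carried by $k+1$ points. Finally, for binomial approximations with time step $h$ of a scalar signal with unit volatility, the fraction of the variance that must stay hidden has the sharp threshold $\sqrt h$.
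\end{abstract}

\section{Introduction}

The control of a diffusion seen through a noisy sensor is a classical subject; see Fleming and Pardoux \cite{FP}, El Karoui, Nguyen and Jeanblanc-Picqu\'e \cite{ENJ}, and Bensoussan \cite{Ben}. We use the reference probability formulation. Under $\Q$, let $(B,Y)$ be a Brownian motion in $\R^m\times\R^k$. A control $u$ takes values in a compact metric space $(A,d_A)$ and is progressively measurable for the filtration of $Y$. The signal $X\in\R^d$ and the likelihood $L$ solve
\begin{equation}\label{model}
dX_t=b(t,X_t,u_t)\,dt+\sigma(t,X_t,u_t)\,dB_t+\beta(t,X_t,u_t)\,dY_t,\qquad
dL_t=L_t\,p(t,X_t)\cdot dY_t,
\end{equation}
with $X_0=x_0$ and $L_0=1$. The value is
\begin{equation}\label{value}
V=\sup_u\E\Big[L_T\Big(\int_0^TK(t,X_t,u_t)\,dt+G(X_T)\Big)\Big].
\end{equation}
Under the physical measure $L_T\cdot\Q$, the process $Y$ is $\int p\,dt$ plus a Brownian noise, and $\beta$ correlates the signal with that noise. We write $\overline V$ for the fully observed value, in which $u$ may also depend on the past of $B$.

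For $\beta=0$, Li, Tan and Tang \cite{LTT} replace $Y$ by a random walk with increments $\eta_l$, and $X$ by a Markov chain driven by variables $U_l$. They prove that the discrete values $V_h$ tend to $V$. Apart from moment conditions, they assume that $U_l$ is independent of $\eta_l$. The approximations of Pradhan and Y\"uksel \cite{PY} and of Demirci, Pradhan and Y\"uksel \cite{DPY} are also built on independent noises.

No such assumption appears in the fully observed theory of Kushner and Dupuis \cite{KD}. There it is enough that the scheme be \emph{locally consistent}: its increments are small and have the right mean and covariance. Dependence arises as soon as one uses a small joint stencil for $(X,Y)$, and it cannot be avoided when $\beta\ne0$. This leads to our question.
\begin{quote}
\emph{If the scheme of \cite{LTT} is only required to be locally consistent for the pair $(X,Y)$, what can $V_h$ converge to, and when is the limit $V$?}
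\end{quote}

It is well known that weak convergence need not preserve information. See Kushner and Runggaldier \cite{KR} for wide band noise, Y\"uksel and Linder \cite{YL} for observation channels, and Bartl et al.\ \cite{BBPSZ} for topologies that take filtrations into account. General conditions for the convergence of conditional expectations are given by Goggin \cite{Gog} and by Crimaldi and Pratelli \cite{CP}. To our knowledge, the limits of locally consistent control schemes have not been determined.

Our answer rests on one object, which we call the \emph{leak}. It is the part of the conditional mean of the signal increment, given $\eta_l$, that is not affine in $\eta_l$. The moments of $(X,Y)$ in the consistency conditions do not detect it. It appears in the covariance of two copies of the signal that share the observation. Under the standing assumptions of Section~\ref{s:main}, we prove the following.
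\begin{itemize}
\item The possible limits of $V_h$ form exactly the interval $[V,\overline V]$. The limit is $V$ if the accumulated leak covariance of two copies vanishes. This needs no continuity of the scheme, and allows $\sigma$ and $\beta$ to be controlled and degenerate. The condition is also necessary if path-dependent rewards with a terminal decision are admitted (Theorems~\ref{t:replica} and~\ref{t:class}).
\item For schemes satisfying a Lipschitz condition, every limit is the value of a problem in which part of the signal noise is observed. The values determine the covariance of that part, and conversely (Theorem~\ref{t:class}).
\item Local consistency suffices for all problems and all kernels if and only if $\eta_l$ is asymptotically carried by $k+1$ points (Theorem~\ref{t:alphabet}). Thus the single coin used in \cite[Section 3]{LTT} is always safe. A scalar trinomial observation is not, and neither is a pair of coins.
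\item A binomial scheme for a scalar signal with unit volatility may leak almost all of its variance and still converge to $V$. The hidden fraction must be much larger than $\sqrt h$, and any such fraction can be achieved (Theorem~\ref{t:binomial}).
\end{itemize}

Several ideas come from other fields. Two copies in a common environment are a standard tool for quenched limit theorems \cite{BS,RAS}, and a smooth Brownian flow is determined by its two-point motion \cite{Kun}. The scheme in Theorem~\ref{t:binomial}(iii) is a controlled version of the noisy arrow configurations behind sticky flows, for which the scale $\sqrt h$ is known \cite{LJR,HW}. Trees with $k+1$ branches were used by He \cite{He} to preserve market completeness. Lemma~\ref{l:clt} is a form of Peng's central limit theorem, proved by Krylov's smoothing argument \cite{Kry}.

Section~\ref{s:main} defines the schemes and states the main theorems. Section~\ref{s:ex} treats examples and binomial schemes. Section~\ref{s:red} reduces the problem to a fully observed one with constant coefficients, and Section~\ref{s:proof} proves the main theorems.

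All expectations are under the reference measure, and $|\cdot|$ is the Euclidean or Hilbert--Schmidt norm. Constants $C$ do not depend on $h$ or on the control. All limit statements also hold along subsequences of time steps.

\section{Schemes with dependent increments and their limits}\label{s:main}

The following assumptions are in force throughout.

\medskip\noindent\textbf{(A1)} There are a constant $C_1$ and a modulus of continuity $\rho$ such that each of $f=b,\sigma,\beta,p$ satisfies
\[
|f|\le C_1,\qquad |f(t,x,a)-f(t',x',a')|\le C_1|x-x'|+\rho\big(|t-t'|+d_A(a,a')\big).
\]
\noindent\textbf{(A2)} The rewards $K$ and $G$ are bounded and continuous.

\medskip
We say that any other Hilbert space valued function \emph{satisfies} (A1) if it obeys bounds of this form.

\subsection{Locally consistent schemes}

Let $h=T/n$ and $t_l=lh$. Let $\eta_1,\dots,\eta_n$ be i.i.d.\ copies of a variable $\eta=\eta^h\in\R^k$ with
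\begin{equation}\label{eta}
\E\eta=0,\qquad \Var\eta=hI_k,\qquad \E|\eta|^3\le Ch^{3/2}.
\end{equation}
Let $U_1,\dots,U_n$ be i.i.d.\ uniform variables, independent of $(\eta_l)$. Given a Borel kernel $H_h$, put $X_0=x_0$, $L_0=1$ and
\begin{equation}\label{scheme}
X_{l+1}=X_l+H_h(t_l,X_l,u_l,\eta_{l+1},U_{l+1}),\qquad L_{l+1}=L_l\big(1+p(t_l,X_l)\cdot\eta_{l+1}\big).
\end{equation}
In \cite{LTT} the kernel does not depend on $\eta$. By disintegration, \eqref{scheme} covers such a kernel under an arbitrary joint law of $(\eta,U)$. The discrete value is
\[
V_h=\sup_u\E\Big[L_n\Big(h\sum_{l<n}K(t_l,X_l,u_l)+G(X_n)\Big)\Big],
\]
where $u_l$ is a function of $\eta_1,\dots,\eta_l$. We write $\overline V_h$ for the value when $u_l$ may also depend on $U_1,\dots,U_l$.

\begin{definition}
The scheme is \emph{locally consistent} if \eqref{eta} holds and, uniformly in $(t,x,a)$,
\[
\E H_h=bh+o(h),\quad \E[H_h\eta\T]=\beta h+o(h),\quad \Var H_h=(\sigma\sigma\T+\beta\beta\T)h+o(h),\quad \E|H_h|^3\le Ch^{3/2}.
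\]
\end{definition}

Let
\[
D_h=H_h-\E H_h-h^{-1}\E[H_h\eta\T]\,\eta
\]
be the residual of the linear regression of $H_h$ on $\eta$. It is centred, uncorrelated with $\eta$, and has covariance $\sigma\sigma\T h+o(h)$. Write $D_{l+1}$ for its value along \eqref{scheme}. The martingale $N_l=D_1+\dots+D_l$ is the discrete form of $N_t=\int_0^t\sigma\,dB$.

We shall use two elementary facts. First, Burkholder's inequality and the bound $\E|1+p\cdot\eta|^3\le1+Ch$ give, for all non-anticipating controls,
\begin{equation}\label{moments}
\E|X_l-X_{l'}|^2+\E|L_l-L_{l'}|^2\le C|t_l-t_{l'}|,\qquad \E|L_l|^3+\E|N_l|^3\le C.
\end{equation}
Second, in discrete or continuous time, a value is unchanged if the control may use extra randomness independent of the driving noises. This is seen by conditioning on that randomness.

\begin{definition}
The \emph{leak} of the scheme and the \emph{leak covariance} are
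\[
\lambda_h(t,x,a)=h^{-1/2}\,\E[D_h(t,x,a,\eta,U)\mid\eta],\qquad
\Gamma_h(t,x,y,a)=\E\big[\lambda_h(t,x,a)\lambda_h(t,y,a)\T\big].
\]
The \emph{replica} $X'$ solves \eqref{scheme} with the same $x_0$, $u$ and $(\eta_l)$, and with an independent copy $(U'_l)$ of $(U_l)$. We put
\[
\Lambda_l=h\sum_{l'<l}\Tr\Gamma_h(t_{l'},X_{l'},X'_{l'},u_{l'}).
\]
\end{definition}

If $N'$ is the martingale of the replica, then $N\cdot N'-\Lambda$ is a martingale. The \emph{replica condition} is
\begin{equation}\label{R}
\lim_{h\to0}\ \sup_u\ \E\max_{l\le n}|\Lambda_l|=0,\tag{R}
\end{equation}
where the supremum is over the controls defining $V_h$. It holds whenever $\E|\lambda_h|^2\to0$ uniformly in $(t,x,a)$. In \cite{LTT} the leak is zero.

\subsection{Main theorems}

To state a converse to the convergence result, let $f$ be a bounded continuous function of the values of $N$ at finitely many dates. Put
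\[
\cB(f)=\sup_{u,e}\E[e\,f(N)]=\sup_u\E\big|\E[f(N)\mid Y]\big|,
\]
where $e\in[-1,1]$ is chosen at time $T$ as a function of $Y$. Define $\cB_h(f)$ in the same way, a date $t$ being replaced by the index $\lfloor t/h\rfloor$. These are problems with $p=0$, a path-dependent reward and a terminal decision. Note that neither $H_h$ nor \eqref{R} involves $p$, and that $N=X-x_0-\int b\,dt$ when $\beta=0$.

\begin{theorem}\label{t:replica}
For every locally consistent scheme the following hold.
\begin{enumerate}
\item[(i)] $\overline V_h\to\overline V$, and $V\le\liminf V_h\le\limsup V_h\le\overline V$.
\item[(ii)] If \eqref{R} holds, then $V_h\to V$.
\item[(iii)] Condition \eqref{R} holds if and only if $\cB_h(f)\to\cB(f)$ for every $f$.
\end{enumerate}
\end{theorem}

We now describe the incorrect limits. A \emph{splitting} of $\sigma$ is a pair $(\alpha,\gamma)$ satisfying (A1), where $\alpha$ takes values in $d\times m'$ matrices for some $m'$, $\gamma$ takes values in Hilbert--Schmidt operators from $\ell^2$ to $\R^d$, and
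\[
\alpha\alpha\T+\gamma\gamma\T=\sigma\sigma\T .
\]
Its covariance is $\Gamma^\gamma(t,x,y,a)=\gamma(t,x,a)\gamma(t,y,a)\T$. Let $B$, $Y$ and $Z$ be independent Brownian motions, with $Z$ cylindrical on $\ell^2$. Let $V^{\alpha,\gamma}$ be the value \eqref{value} for the signal
\begin{equation}\label{split}
dX=b\,dt+\alpha\,dB+\beta\,dY+\gamma\,dZ,
\end{equation}
when the controller observes both $Y$ and $Z$. In particular $V^{\sigma,0}=V$ and $V^{0,\sigma}=\overline V$.

A scheme is \emph{regular} if it has the following two properties, with constants independent of $h$.
\begin{itemize}
\item The leak $\lambda_h$ satisfies (A1) as a function with values in $L^2$.
\item There are $d\times m'$ matrices $\alpha_h$ satisfying (A1) such that $\alpha_h\alpha_h\T+\Gamma_h(t,x,x,a)\to\sigma\sigma\T$ pointwise.
\end{itemize}
The second property follows from the first if $\sigma\sigma\T-\Gamma_h(t,x,x,a)$ is uniformly positive definite.

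A \emph{test problem} consists of an initial time $s<T$, a finitely supported law for the unobserved initial state, and rewards satisfying (A2). Here $K$ may also depend on a second action $e\in[-1,1]$, which does not affect the dynamics. The scheme is then started at the index $\lfloor s/h\rfloor$. The function $p$ stays fixed.

\begin{theorem}\label{t:class}
\begin{enumerate}
\item[(i)] Let a scheme be locally consistent, and suppose that $\Gamma_h\to\Gamma^\gamma$ locally uniformly for some splitting $(\alpha,\gamma)$. Then $V_h\to V^{\alpha,\gamma}$ for every test problem.
\item[(ii)] Every splitting arises in this way from a regular scheme with Gaussian $\eta$. If $\gamma$ has $r<\infty$ columns, then $\eta/\sqrt h$ may instead have any fixed law that is compatible with \eqref{eta} and has at least $k+1+r$ points in its support. For the problem \eqref{value}, every number in $[V,\overline V]$ is the limit of a regular, locally consistent scheme.
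\item[(iii)] Let a scheme be regular and locally consistent. Then every sequence of time steps tending to zero has a subsequence to which (i) applies. The values $V_h$ converge for every test problem if and only if $\Gamma_h$ converges pointwise. They converge to $V$ for every test problem if and only if
\[
\E|\lambda_h(t,x,a)|^2\to0\qquad\text{for all }(t,x,a).
\]
\end{enumerate}
\end{theorem}

The hypothesis of (i) says that the triple $(X,X',Y)$ is locally consistent with two copies of \eqref{split} that share $(Y,Z)$. So the Kushner--Dupuis test remains valid under partial observation, provided that it is applied to two copies of the signal.

The next theorem determines when one copy is enough. Put
\[
\pi_h=\max\big\{\Q(\eta^h\in F):\ F\subset\R^k,\ \#F\le k+1\big\}.
\]

\begin{theorem}\label{t:alphabet}
Let the increments $\eta^h$ satisfy \eqref{eta}.
\begin{enumerate}
\item[(i)] If $\pi_h\to1$, then every locally consistent scheme with these increments satisfies \eqref{R}, and so $V_h\to V$.
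\item[(ii)] Otherwise, every problem with $m=1$ has a locally consistent scheme with these increments such that $\limsup V_h=\overline V$.
\end{enumerate}
\end{theorem}

\begin{remark}
The conclusion of (ii) is a real failure. Take $X=B$, $A=[-1,1]$, $K=a\tanh x$ and $G=0$. For any $p$, the conditional law of $X_t$ charges both half-lines when $t>0$. Hence $V<\overline V$.
\end{remark}

\begin{remark}
We do not claim that \eqref{R} is necessary for an irregular scheme if only rewards of the form \eqref{value} are tested. Nor do we classify the limits of all irregular schemes. Remark~\ref{r:rough} shows that these are not determined by the asymptotics of $\Gamma_h$.
\end{remark}

\section{Examples and a sharp threshold}\label{s:ex}

\subsection{Cubature and finite difference schemes}

\begin{example}
Let $H_h=bh+\beta\eta+\sqrt h\,\sigma\xi$, where $(\xi,\eta/\sqrt h)$ has a fixed centred law with identity covariance and finite third moments. Put $M=\Var(\E[\xi\mid\eta])$. The scheme is regular, and its limit is given by the splitting
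\[
\alpha=\sigma(I-M)^{1/2},\qquad\gamma=\sigma M^{1/2}.
\]
If $(\xi,\eta/\sqrt h)$ is uniform on the $2(m+k)$ points $\pm\sqrt{m+k}\,e_j$, then $M=0$. This scheme converges to $V$, although $\xi$ and $\eta$ are dependent.

If $m=1$, $k=2$, the coordinates of $\eta$ are independent coins and $\xi=\eta^1\eta^2/h$, then the three noises are pairwise independent. Yet $M=1$, and the limit is $\overline V$.
\end{example}

\begin{example}
Let $d=m=k=1$, $\beta=9/14$ and $\sigma=\sqrt3/14$. With $\Delta^2=3h/14$, let the step of $(X,Y)$ be uniform on
\[
\pm\Delta(1,1),\qquad\pm\Delta(1,2),\qquad\pm\Delta(2,3).
\]
Add to $X$ an independent step $\Delta\sgn b$ with probability $|b|h/\Delta$. This is a locally consistent stencil with three directions, of the kind used for strongly anisotropic diffusions \cite{BOZ}. The six observation steps are distinct, so $\Gamma_h\equiv\sigma^2$ and $V_h\to\overline V$. A correct stencil for the pair $(X,Y)$ therefore solves the wrong control problem.
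\end{example}

\subsection{How much noise must stay hidden?}

In this subsection $d=m=1$, $\sigma\equiv1$ and $\beta\equiv0$. The drift $b$ may be controlled. A scheme is \emph{binomial} if $H_h\in\{-\sqrt h,\sqrt h\}$. Its \emph{hidden fraction} is
\[
\varepsilon_h=\sup_{t,x,a}\varepsilon_h(t,x,a),\qquad \varepsilon_h(t,x,a)=h^{-1}\E\big[\Var(H_h\mid\eta)\big].
\]

\begin{theorem}\label{t:binomial}
Consider locally consistent binomial schemes started from $(0,x_0)$.
\begin{enumerate}
\item[(i)] If $\varepsilon_h/\sqrt h\to0$, then $V_h\to\overline V$ for all rewards.
\item[(ii)] If $\liminf\varepsilon_h/\sqrt h<\infty$, then $\limsup V_h>V$ for some test problem started from $(0,x_0)$.
\item[(iii)] If $\bar\varepsilon_h/\sqrt h\to\infty$, there is a scheme with Gaussian $\eta$ and $\varepsilon_h\le\bar\varepsilon_h$ that satisfies \eqref{R}. For it, $V_h\to V$ for all rewards.
\end{enumerate}
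\end{theorem}

\begin{proof}
The difference $X_l-X'_l$ lies in $2\sqrt h\,\mathbb Z$ and moves by at most $2\sqrt h$, so it cannot jump across zero. When it is zero, the two steps $H,H'$ satisfy
\[
\E|H-H'|=\frac{\E|H-H'|^2}{2\sqrt h}=\sqrt h\,\varepsilon_h(t,x,a).
\]
Write $b_h=h^{-1}\E H_h$. For every non-anticipating control, including one that uses $U'$, we obtain
\begin{equation}\label{tanaka}
\begin{split}
\E|X_j-X'_j|={}&h\sum_{l<j}\E\big[\sgn(X_l-X'_l)\big(b_h(t_l,X_l,u_l)-b_h(t_l,X'_l,u_l)\big)\big]\\
&+\sqrt h\sum_{l<j}\E\big[\one_{\{X_l=X'_l\}}\varepsilon_h(t_l,X_l,u_l)\big].
\end{split}
\end{equation}
Gronwall's lemma gives, uniformly in $j$ and in the control,
\begin{equation}\label{close}
\E|X_j-X'_j|\le Ct_j\,\varepsilon_h/\sqrt h+o(1).
\end{equation}

(i) The controller can draw $U'$ and compute $X'$. Let $u$ be $h$-optimal for the fully observed problem of the replica. Then $u$ is a randomized admissible control for $X$. Let $L'$ be the likelihood of the replica. By \eqref{moments} and the inequalities of H\"older and Gronwall,
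\[
\E|L_n-L'_n|^2\le C\max_l\big(\E|p(t_l,X_l)-p(t_l,X'_l)|^6\big)^{1/3}.
\]
This tends to zero by \eqref{close}. By (A2), \eqref{moments} and \eqref{close}, the expected rewards of $X$ and $X'$ differ by $o(1)$. Thus $V_h\ge\overline V_h-o(1)$, and Theorem~\ref{t:replica}(i) concludes.

(ii) Take $G=0$ and $K=e\,\chi(t)\tanh(x-x_0)$, with $\chi\ge0$ continuous. In continuous time,
\[
\E|L_t\tanh(X_t-x_0)-B_t|\le Ct\qquad\text{and}\qquad \E[e_tB_t]=0
\]
for every control. Hence $V\le C\int t\chi(t)\,dt$.

In the scheme use a constant action and $e_l=\sgn(X'_l-x_0)$. By \eqref{moments},
\[
\E[L_le_l\tanh(X_l-x_0)]\ge\E|X'_l-x_0|-\E|X_l-X'_l|-Ct_l .
\]
Take a subsequence along which $\varepsilon_h/\sqrt h$ is bounded. The martingale central limit theorem and \eqref{close} give
\[
\limsup V_h\ge\int_0^T\big(\sqrt{2t/\pi}-Ct\big)\chi(t)\,dt .
\]
It suffices to choose a nonzero $\chi$ supported close enough to $0$.

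(iii) The law of $|\eta|$ has no atoms. So there are independent uniform variables $(w_j)_{j\in\mathbb Z}$ that are all functions of $|\eta|$. Put $\kappa=\frac12\min(\bar\varepsilon_h,1)$. At the point $x$, use $U$ to select a fresh uniform variable with probability $\kappa$, and $w_{\lfloor x/\sqrt h\rfloor}$ otherwise. Step up if the selected variable is at most $\frac12(1+b\sqrt h)$, and down otherwise.

For small $h$ we have $\E H_h=bh$, and $\E[H_h\eta]=0$ by symmetry. So the scheme is locally consistent. Moreover
\[
\varepsilon_h(t,x,a)=\big(1-(1-\kappa)^2\big)(1-b^2h)\in[\kappa/2,\,2\kappa].
\]
Distinct lattice sites use independent variables $w_j$. Therefore $0\le\Lambda_{l+1}-\Lambda_l\le h\one_{\{X_l=X'_l\}}$. The left side of \eqref{tanaka} and its drift term are bounded, so
\[
\E\Lambda_n\le h\sum_{l<n}\Q(X_l=X'_l)\le C\sqrt h/\kappa\longrightarrow0
\]
uniformly in $u$. This is \eqref{R}, and Theorem~\ref{t:replica}(ii) applies.
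\end{proof}

\begin{remark}\label{r:rough}
Take $\kappa=h^{1/4}$ and $\kappa=0$ in the last construction. In both cases $\E|\lambda_h|^2\to1$, and the two leak covariances differ uniformly by $o(1)$. The limits are nevertheless $V$ and $\overline V$, respectively. So regularity cannot be dropped from Theorem~\ref{t:class}(iii).
\end{remark}

\section{Observed and hidden noise: reduction to a fully observed problem}\label{s:red}

This section compares a locally consistent scheme with a model
\begin{equation}\label{aux}
dX=b\,dt+\alpha\,dB+c\,dW,\qquad dL=L\,p\cdot dY.
\end{equation}
Here $B$ and $W$ are independent finite-dimensional Brownian motions, $Y$ consists of the first $k$ coordinates of $W$, and $\alpha,c$ satisfy (A1). The hidden noise $B$ may be absent. The controller observes $W$, and the value is denoted by $V(\alpha,c)$. The initial state $X_0$ has a finitely supported law and is independent of the noises. We take the initial time to be $0$; another initial time only changes the first date of the partitions below.

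\subsection{Representations of a scheme}

We adjoin to the scheme independent sequences of i.i.d.\ standard Gaussian vectors. Let $\cF_l$ be generated by $X_0$ and all noise variables of index at most $l$. Some of the noise sequences, including $(\eta_l)$, are declared observed. They generate a filtration $(\cG_l)$. Controls in this section are $(\cG_l)$-adapted, and $V_h^{\cG}$ is the corresponding value.

\begin{definition}
A \emph{$\delta$-representation} consists, for all small $h$, of vectors $\xi_{l+1}$ and $\zeta_{l+1}$ that are Borel functions of $(l,X_l,u_l)$ and of the noise variables of index $l+1$, and have the following properties.
\begin{enumerate}
\item[(a)] The vector $\zeta_{l+1}$ is $\cG_{l+1}$-measurable, and its first $k$ coordinates are $\eta_{l+1}$.
\item[(b)] Given $\cF_l$, the pair $(\xi_{l+1},\zeta_{l+1})$ is centred, has covariance $hI$, and has third moment at most $C_\delta h^{3/2}$.
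\item[(c)] With the coefficients evaluated at $(t_l,X_l,u_l)$,
\[
\limsup_{h\to0}\ \sup_u\ \max_{j\le n}\ \E\Big|X_j-X_0-\sum_{l<j}(bh+\alpha\xi_{l+1}+c\zeta_{l+1})\Big|^2\le\delta .
\]
\end{enumerate}
\end{definition}

The next lemma produces representations without any ellipticity.

\begin{lemma}\label{l:factor}
Let $D\in\R^\nu$ be centred with covariance $\Sigma$. Let $g$ be a $\nu\times r$ matrix with $\|\Sigma-gg\T\|_{\rm op}\le\delta$, and let $\Upsilon\in\R^r$ be an independent standard Gaussian vector. Put
\[
S=g\T(gg\T+\delta I)^{-1},\qquad \phi=SD+(I-S\Sigma S\T)^{1/2}\Upsilon .
\]
Then $\phi$ is well defined, is centred and has covariance $I$. Moreover
\[
\E|D-g\phi|^2\le5\nu\delta,\qquad \E|\phi|^3\le C(\delta,r)(1+\E|D|^3).
\]
\end{lemma}

\begin{proof}
We have $S\Sigma S\T\le g\T(gg\T+\delta I)^{-1}g\le I$ and $\|S\|_{\rm op}\le\delta^{-1/2}$. This gives all the claims except the error bound. The matrix $gS$ is symmetric with $0\le gS\le I$. Hence
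\[
\Tr(gS\Sigma)\ge\Tr(gSgg\T)-\nu\delta\ge\Tr(gg\T)-2\nu\delta .
\]
It follows that $\E|D-g\phi|^2=\Tr\Sigma+\Tr(gg\T)-2\Tr(gS\Sigma)\le5\nu\delta$.
\end{proof}

\subsection{Freezing the coefficients}

Fix a $\delta$-representation. Take dates $0=s_0<\dots<s_Q=T$ with mesh at most $\delta$, and put $l_q=\lfloor s_q/h\rfloor$. Take a finite Borel partition $(A_j)$ of $A$ into sets of diameter at most $\delta$, and points $a_j\in A_j$. Define
\[
(\tau_{qj},W_{qj},\Xi_{qj})=\sum_{l_q\le l<l_{q+1}}\one_{\{u_l\in A_j\}}\,(h,\zeta_{l+1},\xi_{l+1}).
\]
For the model \eqref{aux}, the same symbols stand for $\int_{s_q}^{s_{q+1}}\one_{\{u_t\in A_j\}}(dt,dW_t,dB_t)$. The array $\Theta=(\tau_{qj},W_{qj})_{q,j}$ is observed, while $\Xi=(\Xi_{qj})_{q,j}$ is not.

Let $\cR$ be the random variable inside the expectation in \eqref{value}, or its discrete form. We also allow $\cR=f(X)$, with $f$ a bounded continuous function of finitely many values of $X$. In that case the dates of $f$ are included among the $s_q$.

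\begin{lemma}\label{l:freeze}
There is a function $\omega$ with $\omega(0+)=0$ and the following property. For any such partitions there is $\Psi\in C_c^\infty$ such that
\[
\sup_u\E|\cR-\Psi(X_0,\Theta,\Xi)|\le\omega(\delta),
\]
both for \eqref{aux} and, when $h$ is small, for the scheme. The function $\omega$ depends on $(\alpha,c)$ only through the constants in (A1), and does not depend on $C_\delta$.
\end{lemma}

\begin{proof}
We treat the scheme; the same estimates apply to \eqref{aux}. Let $Y_{qj}$ be the first $k$ coordinates of $W_{qj}$. Starting from $(X_0,1)$, set
\[
\hat X_{q+1}=\hat X_q+\sum_j\big(b\,\tau_{qj}+\alpha\,\Xi_{qj}+c\,W_{qj}\big),\qquad
\hat L_{q+1}=\hat L_q\Big(1+\hat p_q\cdot\sum_jY_{qj}\Big).
\]
The coefficients are evaluated at $(s_q,\hat X_q,a_j)$, and $\hat p_q=p(s_q,\hat X_q)$.

Put $\Delta_q=\E|X_{l_q}-\hat X_q|^2$. By (b), (c), (A1) and \eqref{moments}, for small $h$,
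\[
\Delta_q\le C\sum_{q'<q}(t_{l_{q'+1}}-t_{l_{q'}})\Delta_{q'}+C\big(\delta+\rho(3\delta)^2\big).
\]
Thus $\Delta_q\le C(\delta+\rho(3\delta)^2)$. For $l_q\le l<l_{q+1}$, write
\[
L_lp(t_l,X_l)-\hat L_q\hat p_q=L_l\big(p(t_l,X_l)-\hat p_q\big)+(L_l-L_{l_q})\hat p_q+(L_{l_q}-\hat L_q)\hat p_q .
\]
The $L^2$ norm of the first term is at most $\|L_l\|_3\|p(t_l,X_l)-\hat p_q\|_6$. This is small with $\delta$, because $p$ is bounded and satisfies (A1). The second term is controlled by \eqref{moments}. Gronwall's lemma then shows that $\|L_n-\hat L_Q\|_2$ is small with $\delta$.

By (A2) and \eqref{moments}, the reward $\cR$ is therefore close in $L^1$ to
\[
\hat L_Q\Big(\sum_{q,j}K(s_q,\hat X_q,a_j)\tau_{qj}+G(\hat X_Q)\Big),\qquad\text{or to }f(\hat X),
\]
with an error that tends to zero with $\delta$, uniformly in $u$. This variable is a fixed continuous function of $(X_0,\Theta,\Xi)$. Both it and its arguments are bounded in $L^2$. Cutting off and smoothing this function gives $\Psi$.
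\end{proof}

\subsection{Two limit theorems}

Given a deterministic array $\theta=(\theta_{qj})$, put $\theta_l=\theta_{qj}$ when $l_q\le l<l_{q+1}$ and $u_l\in A_j$. The process
\[
\cE_l=\exp\sum_{l'<l}\Big(\mathrm i\,\theta_{l'}\cdot\xi_{l'+1}+\frac h2|\theta_{l'}|^2\Big)
\]
is bounded, and $\E|\cE_l-\cE_{l'}|^2\le C|t_l-t_{l'}|$. Consider the condition that, for all partitions and all $\theta$,
\begin{equation}\label{H}
\lim_{h\to0}\ \sup_u\ \E\Big|\E\Big[\sum_{l<n}\cE_l\,\theta_l\cdot\xi_{l+1}\,\Big|\,\cG_n\vee\sigma(X_0)\Big]\Big|=0.\tag{H}
\end{equation}

Let $\overline\Psi(\Theta)$ be obtained from $\Psi$ by integrating $X_0$ against its law, and the $\Xi_{qj}$ against independent centred Gaussian laws with covariances $\tau_{qj}I$. This function is bounded and uniformly continuous. In the model \eqref{aux} we have exactly
\[
\E[\Psi(X_0,\Theta,\Xi)\mid W]=\overline\Psi(\Theta).
\]

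\begin{lemma}\label{l:gauss}
Under \eqref{H}, $\ \sup_u\E\big|\E[\Psi(X_0,\Theta,\Xi)\mid\cG_n]-\overline\Psi(\Theta)\big|\to0$.
\end{lemma}

\begin{proof}
Taylor's formula gives
\[
\cE_{l+1}-\cE_l=\mathrm i\,\cE_l\,\theta_l\cdot\xi_{l+1}+\tfrac12\cE_l\big(h|\theta_l|^2-(\theta_l\cdot\xi_{l+1})^2\big)+O\big(|\xi_{l+1}|^3+h^{3/2}\big).
\]
The last terms sum to $O(\sqrt h)$ in $L^1$. The middle terms are martingale differences whose moments of order $3/2$ are $O(h^{3/2})$. By Burkholder's inequality, the same moment of their sum is $O(\sqrt h)$. Hence \eqref{H} implies that $\E[\cE_n\mid\cG_n\vee\sigma(X_0)]\to1$ in $L^1$, uniformly in $u$.

Since the $\tau_{qj}$ are $\cG_n$-measurable, it follows that
\[
\sup_u\E\Big|\E\big[e^{\mathrm i\theta\cdot\Xi}\,\big|\,\cG_n\vee\sigma(X_0)\big]-\exp\Big(-\frac12\sum_{q,j}|\theta_{qj}|^2\tau_{qj}\Big)\Big|\longrightarrow0 .
\]
The Fourier transform of $\Psi$ in $\Xi$ is bounded by an integrable function of $\theta$, uniformly in the other arguments. Apply Fourier inversion and dominated convergence. Finally integrate $X_0$, which is independent of $\cG_n$.
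\end{proof}

\begin{lemma}\label{l:clt}
Let $\psi$ be bounded and uniformly continuous. Then $\limsup_h\sup_u\E\psi(\Theta)$ for the scheme is at most $\sup_u\E\psi(\Theta)$ for the model \eqref{aux}.
\end{lemma}

\begin{proof}
We may assume that $\psi$ is Lipschitz. First consider one time block and a bounded Lipschitz function $\varphi$. Put
\[
v_\varphi(t,z)=\sup_u\E\,\varphi\Big(z+\Big(\int_0^t\one_{\{u_s\in A_j\}}(ds,dW_s)\Big)_j\Big).
\]
This function is Lipschitz in $z$ and locally $\frac12$-H\"older in $t$. Let $\iota_j$ denote the embedding into the $j$th group of coordinates. Playing $a_j$ for a time $h$, and then a nearly optimal control, gives
\[
v_\varphi(t+h,z)\ge\E\,v_\varphi\big(t,z+\iota_j(h,W_h)\big)\qquad\text{for every }j .
\]

This inequality is preserved if $v_\varphi$ is mollified in $z$ at a scale $\kappa$. Mollification changes $v_\varphi$ by $O(\kappa)$, and the result has third derivatives of order $\kappa^{-2}$. By (b) and Taylor's formula, replacing $W_h$ by $\zeta_{l+1}$, conditionally on $\cF_l$, then costs $O(\kappa^{-2}h^{3/2})$. Summing over the block gives
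\[
\E\big[\varphi\big((\tau_{qj},W_{qj})_j\big)\,\big|\,\cF_{l_q}\big]\le v_\varphi(s_{q+1}-s_q,0)+C\big(\kappa+\kappa^{-2}\sqrt h\big)
\]
for $\kappa\le1$. Here $C$ depends on $\varphi$ only through its Lipschitz constant.

Now put $\psi_Q=\psi$. Define $\psi_q(z_0,\dots,z_{q-1})=v_\varphi(s_{q+1}-s_q,0)$ with $\varphi=\psi_{q+1}(z_0,\dots,z_{q-1},\cdot)$. These functions have a common Lipschitz constant. Backward induction, with $h\to0$ and then $\kappa\to0$, bounds the limit superior by $\psi_0$. Concatenating nearly optimal controls on the blocks shows that $\psi_0\le\sup_u\E\psi(\Theta)$ in \eqref{aux}. All the selections can be made countably valued, because the payoffs are Lipschitz uniformly in the control.
\end{proof}

\begin{proposition}\label{p:compare}
Suppose that the scheme has a $\delta$-representation.
\begin{enumerate}
\item[(i)] $\liminf V_h^{\cG}\ge V(\alpha,c)-2\omega(\delta)$.
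\item[(ii)] Under \eqref{H}, $\limsup|V_h^{\cG}-V(\alpha,c)|\le2\omega(\delta)$. The same bound holds for the difference between $\sup_u\E|\E[f(X)\mid\cG_n]|$ and $\sup_u\E|\E[f(X)\mid W]|$.
\end{enumerate}
\end{proposition}

\begin{proof}
Call a control for \eqref{aux} \emph{simple} if, on each interval of a finite time grid, it is a finitely valued, almost everywhere continuous function of the values of $W$ at the grid dates already reached. Simple controls are dense for convergence in $dt\otimes\Q$-measure. Indeed, one first approximates by finitely valued step controls, and then approximates their level sets by finite unions of cylindrical rectangles. The map $u\mapsto\cR$ is continuous into $L^1$ for this convergence. So the continuous-time suprema may be restricted to simple controls.

Fix a simple control, and choose $(s_q)$ to contain its dates. Use the same rule in the scheme, with $\sum\zeta$ in place of $W$. By (b) and the martingale central limit theorem \cite[Chapter VIII]{JS}, the triple $(X_0,\sum\xi,\sum\zeta)$ converges in law to $(X_0,B,W)$. The continuous mapping theorem gives the convergence in law of $(X_0,\Theta,\Xi)$. Lemma~\ref{l:freeze} now yields (i).

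Under \eqref{H}, Lemmas~\ref{l:freeze} and~\ref{l:gauss} show that $\E[\cR\mid\cG_n]$ is within $\omega(\delta)+o(1)$ of $\overline\Psi(\Theta)$ in $L^1$, uniformly in $u$. In \eqref{aux}, $\E[\cR\mid W]$ is within $\omega(\delta)$ of $\overline\Psi(\Theta)$. The upper bounds in (ii) follow from Lemma~\ref{l:clt} with $\psi=\overline\Psi$ or $\psi=|\overline\Psi|$. The lower bounds follow from the convergence of $\Theta$ under simple controls.
\end{proof}

\section{Proofs of the main results}\label{s:proof}

\subsection{Proof of Theorem~\ref{t:replica}}

Fix $\delta>0$. For small $h$, apply Lemma~\ref{l:factor} to $D_{l+1}/\sqrt h$ and $g=\sigma(t_l,X_l,u_l)$, with parameter $\delta'=\delta/(5dT)$. Put $\xi_{l+1}=\sqrt h\,\phi$. Thus
\[
\xi_{l+1}=S(t_l,X_l,u_l)D_{l+1}+\text{an auxiliary Gaussian term},\qquad S=\sigma\T(\sigma\sigma\T+\delta'I)^{-1}.
\]
The function $S$ satisfies (A1), with constants depending on $\delta$. Since $D_h$ is uncorrelated with $\eta$, so is $\xi$. Declare only $\eta$ observed and take $\zeta=\eta$. Local consistency shows that this is a $\delta$-representation for $(\alpha,c)=(\sigma,\beta)$.

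\medskip\noindent\emph{Proof of (i).}
Proposition~\ref{p:compare}(i), with $\delta\to0$, gives $\liminf V_h\ge V$. Next declare all noises observed, and take $\zeta=(\eta,\xi)$ and $c=(\beta,\sigma)$. There is then no hidden noise, so \eqref{H} is vacuous. Proposition~\ref{p:compare}(ii) gives $\overline V_h\to\overline V$. Finally $V_h\le\overline V_h$.

\medskip\noindent\emph{Proof of (ii).}
We show that \eqref{R} implies \eqref{H} for the first representation. Let $F$ be a bounded, complex, $(\cF_l)$-adapted process. Let $F'$ be the same functional, computed from $\eta$ and independent copies of the unobserved noises. The two copies are conditionally independent given $\cG_n$. Hence
\begin{equation}\label{star}
\|F\|_*^2:=\sum_{l<n}\E\big|\E[F_lD_{l+1}\mid\cG_n]\big|^2=\E\sum_{l<n}F_l\overline{F'_l}\,(\Lambda_{l+1}-\Lambda_l).
\end{equation}
This seminorm has three properties. The first two follow from its definition, and the third from the right side of \eqref{star}.
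\begin{enumerate}
\item[(1)] $\|F\|_*^2\le C\max_l\E|F_l|^2$.
\item[(2)] $\|gF\|_*\le\|g\|_\infty\|F\|_*$ if $g$ is $(\cG_l)$-adapted.
\item[(3)] If $F$ is constant in time on each of $P$ deterministic intervals covering the indices, then $\|F\|_*^2\le2P\|F\|_\infty^2\,\E\max_l|\Lambda_l|$.
\end{enumerate}

The auxiliary Gaussian term does not contribute to \eqref{H}. Moreover, the variables
\[
\E[F_lD_{l+1}\mid\cG_n]=\E[F_lD_{l+1}\mid\cG_{l+1}]
\]
are martingale differences, and so are orthogonal. By (2), applied to the coordinates of $\theta_l$, it is therefore enough to prove that $\sup_u\|F\|_*\to0$ for $F_l=\cE_l\,S_0(t_l,X_l,u_l)$, where $S_0$ is an entry of $S$.

Take a new time partition and a new finite partition $(A'_j)$ of $A$, both of mesh at most $\kappa$, with points $a'_j\in A'_j$. Let $\underline l$ be the first index of the time block containing $l$. Put
\[
\tilde F_l=\sum_j\one_{\{u_l\in A'_j\}}\,\cE_{\underline l}\,S_0(t_{\underline l},X_{\underline l},a'_j).
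\]
By (1), \eqref{moments} and the increment bound for $\cE$, the quantity $\limsup_h\sup_u\|F-\tilde F\|_*$ tends to zero with $\kappa$. For fixed $\kappa$, property (2) removes the indicators, however fast the control oscillates. Property (3) and \eqref{R} then give $\sup_u\|\tilde F\|_*\to0$. This proves \eqref{H}. Proposition~\ref{p:compare}(ii), with $\delta\to0$, gives $V_h\to V$.

\medskip\noindent\emph{Proof of (iii).}
The pair $(X,N)$ is itself a locally consistent scheme, with kernel $(H_h,D_h)$ and stacked coefficients $(b,0)$, $(\sigma,\sigma)$ and $(\beta,0)$. For this scheme $\Lambda$ is replaced by $2\Lambda$. So \eqref{R} implies \eqref{H} for it, and the last statement of Proposition~\ref{p:compare} gives $\cB_h(f)\to\cB(f)$.

Conversely, assume this convergence for all $f$. We index discrete processes by time through $l=\lfloor t/h\rfloor$. Let $s<t$, and let $\Phi$ be a bounded continuous function of finitely many values of $N$ on $[0,s]$. In continuous time,
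\[
\E[\Phi(N)(N_t-N_s)\mid Y]=0,
\]
because $B$ is independent of $Y$. The $L^3$ bounds on $N$ allow us to truncate the coordinates of $N_t-N_s$, uniformly in the control. Hence for the scheme $\E[\Phi(N)(N_t-N_s)\mid\cG_n]\to0$ in $L^1$, and then in $L^2$, uniformly in $u$. If $\Phi'$ is another such function, conditional independence gives
\begin{equation}\label{orth}
\sup_u\big|\E\big[\Phi(N)\Phi'(N')\,(N_t-N_s)\cdot(N'_t-N'_s)\big]\big|\longrightarrow0 .
\end{equation}

Take any sequence of controls. The martingales $N$ and $N'$ have increments with conditional variances $O(h)$ and third moments $O(h^{3/2})$, and $|\Lambda_{l+1}-\Lambda_l|\le Ch$. So $(N,N',\Lambda)$ is tight, with continuous limit points \cite[Chapter VI]{JS}.

Consider such a limit. By \eqref{moments}, the processes $N$, $N'$ and $N\cdot N'-\Lambda$ are martingales in their joint filtration. Thus $\Lambda=\sum_j\langle N^j,N'^j\rangle$. By \eqref{orth}, $N\cdot N'$ is a martingale in the filtration of $(N,N')$. The bracket is the same in both filtrations, so $\Lambda=0$. Since the discrete processes $\Lambda$ are uniformly bounded, \eqref{R} follows. \qed

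\subsection{The values determine the leak covariance}

\begin{lemma}\label{l:ident}
If two splittings have the same value for every test problem, then they have the same covariance $\Gamma^\gamma$.
\end{lemma}

\begin{proof}
Fix $s<T$, $a\in A$, points $x\ne y$ and vectors $v,w\in\R^d$. Start at time $s$ from the law $\frac12(\delta_x+\delta_y)$. Choose $\varphi\in C_c^\infty$ with
\[
\varphi(x)=\varphi(y)=0,\qquad\nabla\varphi(x)=2v,\qquad\nabla\varphi(y)=2w .
\]
Let $(X,L)$ correspond to the constant action $a$ in \eqref{split}. Put $\mu_t=\E[L_t\varphi(X_t)\mid Y,Z]$. This variable depends only on the observations up to time $t$, and $t\mapsto\E|\mu_t|$ is continuous.

For continuous $\chi\ge0$ and $M\ge1$, take the rewards
\[
G=0,\qquad K(t,z,a',e)=e\,\chi(t)\varphi(z)-M\,d_A(a',a).
\]
The control $(a,\sgn\mu_t)$ earns $\int_s^T\chi(t)\,\E|\mu_t|\,dt$. On the other hand, an $M^{-1}$-optimal control satisfies $\E[L_T\int d_A(u_t,a)\,dt]\le C/M$, where $L$ is now its own likelihood. Since $\E L_T^{-1}\le C$, such controls tend to $a$ in $dt\otimes\Q$-measure. Their signals and likelihoods then converge in $L^2$ to those of the constant action. So the value tends to $\int_s^T\chi(t)\,\E|\mu_t|\,dt$ as $M\to\infty$. Consequently the values determine the function $t\mapsto\E|\mu_t|$.

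Write $\beta_x=\beta(s,x,a)$, and similarly for $\beta_y,\gamma_x,\gamma_y$. As $t\downarrow s$, It\^o's formula gives, in $L^2$,
\[
\mu_t=(\beta_x\T v+\beta_y\T w)\cdot(Y_t-Y_s)+(\gamma_x\T v+\gamma_y\T w)\cdot(Z_t-Z_s)+o(\sqrt{t-s}).
\]
Therefore
\[
\lim_{t\downarrow s}\frac{\pi\,(\E|\mu_t|)^2}{2(t-s)}=|\beta_x\T v+\beta_y\T w|^2+|\gamma_x\T v+\gamma_y\T w|^2 .
\]
Since $\beta$ is fixed, polarization determines $v\T\Gamma^\gamma(s,x,y,a)w$. Continuity covers the cases $x=y$ and $s=T$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:class}}

\noindent\emph{Proof of (i).}
Put $D_h^\circ=H_h-\E[H_h\mid\eta]$, so that
\begin{equation}\label{decomp}
H_h=\E H_h+h^{-1}\E[H_h\eta\T]\eta+\sqrt h\,\lambda_h+D_h^\circ .
\end{equation}
The hypothesis implies that $h^{-1}\Var D_h^\circ\to\sigma\sigma\T-\gamma\gamma\T=\alpha\alpha\T$, locally uniformly.

Fix $R\ge1$. Let $x_1,\dots,x_P$ be an $R^{-1}$-net of the ball $\{|x|\le R\}$, and put $\delta'=(dPR^2)^{-1}$. Let $\gamma_r$ consist of the first $r$ columns of $\gamma$. By Dini's theorem we may choose $r$ so that
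\[
|\gamma-\gamma_r|^2\le\delta'/(2P)\qquad\text{for }|x|\le R\text{ and all }(t,a).
\]

Stack the vectors $\lambda_h(t,x_j,a)$, $j\le P$, into one vector, and the matrices $\gamma_r(t,x_j,a)$ into one matrix. For small $h$, Lemma~\ref{l:factor} applies to them with parameter $\delta'$. It gives a vector $\phi=\phi(t,a,\eta,\Upsilon)\in\R^r$ that is uncorrelated with $\eta$ and satisfies
\[
\E|\lambda_h(t,x_j,a)-\gamma_r(t,x_j,a)\phi|^2\le5R^{-2}\qquad\text{for all }j .
\]
The quantity $\E|\lambda_h(t,x,a)-\lambda_h(t,x_j,a)|^2$ is a linear expression in $\Gamma_h$. It therefore tends to $|\gamma(t,x,a)-\gamma(t,x_j,a)|^2$, uniformly on the ball. Hence, for small $h$,
\begin{equation}\label{leakfit}
\E|\lambda_h(t,x,a)-\gamma_r(t,x,a)\phi|^2\le CR^{-2}\qquad\text{for }|x|\le R .
\end{equation}

Declare $(\eta_l)$ and $(\Upsilon_l)$ observed. The latter are only a randomization, so $V_h^{\cG}=V_h$. Put
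\[
\zeta_{l+1}=\big(\eta_{l+1},\ \sqrt h\,\phi(t_l,u_l,\eta_{l+1},\Upsilon_{l+1})\big).
\]
If $|X_l|\le R$, obtain $\xi_{l+1}/\sqrt h$ by applying Lemma~\ref{l:factor} to $D_h^\circ/\sqrt h$ and $g=\alpha$, with parameter $\delta'$ and an unobserved Gaussian vector. If $|X_l|>R$, let $\xi_{l+1}/\sqrt h$ be that Gaussian vector. In both cases
\[
\E[\xi_{l+1}\mid\cF_l\vee\cG_n]=0 .
\]
So (a), (b) and \eqref{H} hold.

By \eqref{decomp} and \eqref{leakfit}, the difference
\[
X_{l+1}-X_l-bh-\alpha\xi_{l+1}-(\beta,\gamma_r)\zeta_{l+1}
\]
has conditional mean $o(h)$ and conditional variance at most $Ch(R^{-2}+\one_{\{|X_l|>R\}})$. Since $\Q(|X_l|>R)\le CR^{-2}$, we have a $CR^{-2}$-representation for $c=(\beta,\gamma_r)$. Proposition~\ref{p:compare} gives
\[
\limsup_h\big|V_h-V\big(\alpha,(\beta,\gamma_r)\big)\big|\le2\omega(CR^{-2}),
\]
where $\omega$ does not depend on $r$.

The remaining coordinates of $Z$ are only a randomization for the truncated model. The usual $L^2$ stability estimate for $(X,L)$ is uniform in the control. It shows that $V(\alpha,(\beta,\gamma_r))\to V^{\alpha,\gamma}$ as $R\to\infty$. This proves (i).

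\medskip\noindent\emph{Proof of (ii).}
Let $\phi=(\phi_1,\phi_2,\dots)$ be orthonormal functions of $\eta$ that are orthogonal to $1$ and to the coordinates of $\eta$. Let $\Upsilon(U)$ be a standard Gaussian vector, and put
\begin{equation}\label{realize}
H_h=bh+\beta\eta+\sqrt h\,\gamma\,\phi(\eta)+\sqrt h\,\alpha\,\Upsilon(U).
\end{equation}
If $\gamma\phi$ is uniformly bounded in $L^3$, this scheme is locally consistent and regular, with $\lambda_h=\gamma\phi$ and $\Gamma_h=\Gamma^\gamma$.

For Gaussian $\eta$, take independent fair signs $\phi_j$ that are functions of $|\eta|$. Khintchine's inequality gives the $L^3$ bound. For a fixed law with at least $k+1+r$ support points, take $k+1+r$ disjoint sets of positive probability. The linear combinations of their indicators that are orthogonal to $1$ and $\eta$ form a space of dimension at least $r$. It contains the required bounded functions $\phi_1,\dots,\phi_r$.

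Finally, the value of the splitting $(\sigma\cos\vartheta,\sigma\sin\vartheta)$ is continuous in $\vartheta$, by the same stability estimate. It equals $V$ at $\vartheta=0$ and $\overline V$ at $\vartheta=\pi/2$.

\medskip\noindent\emph{Proof of (iii).}
Write $z=(t,x,a)$. The functions $\alpha_h$ and the kernels $\E[\lambda_h(z)\lambda_h(z')\T]$ are bounded and equicontinuous. Along a subsequence they converge locally uniformly; let $\alpha$ be the limit of $\alpha_h$. The limit kernel is continuous and positive semidefinite on a separable space. By the Kolmogorov decomposition it equals $\gamma(z)\gamma(z')\T$ for some operators $\gamma(z):\ell^2\to\R^d$. We have
\[
|\gamma(z)-\gamma(z')|^2=\lim_h\E|\lambda_h(z)-\lambda_h(z')|^2 .
\]
So $\gamma$ satisfies (A1), and $(\alpha,\gamma)$ is a splitting to which (i) applies.

If $\Gamma_h$ converges pointwise, it therefore converges locally uniformly to the covariance of a splitting. Then $V_h$ converges by (i). Conversely, if $V_h$ converges for every test problem, then all subsequential splittings have the same values. By Lemma~\ref{l:ident} they have the same covariance, so $\Gamma_h$ converges.

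Comparing with the splitting $(\sigma,0)$, we see that the limit is always $V$ exactly when $\Gamma_h\to0$. By the Cauchy--Schwarz inequality, this is equivalent to $\E|\lambda_h|^2\to0$ pointwise. \qed

\subsection{Proof of Theorem~\ref{t:alphabet}}

(i) Let $E$ be the event that $\eta$ lies in a set attaining $\pi_h$, and put $\kappa=(1-\pi_h)^{1/3}$. The $k+1$ coordinates of $\chi=(1,\eta/\sqrt h)$ are orthonormal and bounded in $L^3$. H\"older's inequality gives
\[
\E[\chi\chi\T\one_E]=I+O(\kappa).
\]
The functions of $\eta$ that vanish outside $E$ form a space of dimension at most $k+1$. For small $h$, the coordinates of $\chi\one_E$ are thus a basis of this space, with Gram matrix close to $I$.

Let $\lambda$ be a coordinate of $\lambda_h(t,x,a)$. It is uniformly bounded in $L^3$, and $\E[\lambda\chi]=0$. Hence
\[
\E[\lambda^2\one_{E^c}]\le C\kappa,\qquad \big|\E[\lambda\chi\one_E]\big|=\big|\E[\lambda\chi\one_{E^c}]\big|\le C\kappa .
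\]
Expanding $\lambda\one_E$ in the basis gives $\E[\lambda^2\one_E]\le C\kappa^2$. So $\E|\lambda_h|^2\le C\kappa\to0$ uniformly, and \eqref{R} holds.

(ii) Along a subsequence, $1-\pi_h\ge(2k+4)\kappa$ for some fixed $\kappa>0$. We claim that there are $k+2$ disjoint Borel sets, each containing $\eta$ with probability at least $\kappa$. This is clear if the law of $\eta$ has $k+2$ atoms of mass at least $\kappa$. Otherwise, remove all such atoms. What remains has mass at least $(2k+4)\kappa$, and all its atoms are smaller than $\kappa$. From it we can cut $k+2$ sets in succession, each with mass in $[\kappa,2\kappa]$.

Some nonzero linear combination $\phi_h$ of the indicators of these sets satisfies the $k+1$ equations $\E[\phi_h\chi]=0$. Normalize it so that $\E\phi_h^2=1$. Then $|\phi_h|\le\kappa^{-1/2}$. Along the subsequence, use the scheme \eqref{realize} with $\alpha=0$, $\gamma=\sigma$ and $\phi=\phi_h$. For the other time steps use it with $\alpha=\sigma$ and $\gamma=0$.

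The resulting scheme is locally consistent. By Theorem~\ref{t:class}(i), $V_h\to V^{0,\sigma}=\overline V$ along the subsequence. Together with Theorem~\ref{t:replica}(i), this gives $\limsup V_h=\overline V$. \qed

\end{document}
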